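\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assmp}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf X}
\newcommand{\y}{\mathbf y}
\newcommand{\br}{\mathbf r}
\newcommand{\be}{\mathbf e}
\newcommand{\bw}{\mathbf w}
\newcommand{\Q}{\mathbf Q}
\newcommand{\I}{\mathbf I}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\hb}{\widehat{\boldsymbol\beta}}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{Group $\ell_0$ Regression with Large Groups:\\ Exact Thresholds for Local Search and Branch-and-Bound}
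\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hazimeh, Mazumder and Radchenko arrange the local solutions of the Group $\ell_0$ problem in a hierarchy: fixed points of proximal gradient descent, fixed points of block coordinate descent, points that no swap of $m$ groups improves, and global minimizers. We ask how many observations each level needs before it contains no wrong model of the right size. We answer this exactly, for every $m$ and every fixed signal-to-noise ratio, for Gaussian designs with $q$ groups of size $T\gg\log q$, of which $k$ are active. Without noise, global minimization needs $kT$ observations and coordinate descent needs $\frac{3+\sqrt5}{2}kT$. Below the latter threshold, almost every model of size $k$ is a fixed point. Swaps lower the threshold only when $m$ is proportional to $k$, and they stop helping at $m\approx0.64k$: even unlimited swaps need about $1.60\,kT$ observations. In contrast, single swaps followed by refitting need only $kT$. We also find the exact exponent of the smallest branch-and-bound tree for the Big-M formulation.
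\end{abstract}

\section{Introduction}
Consider a regression with response $\y\in\mathbb R^n$ and a model matrix $\X=[\X_1,\dots,\X_q]$ whose $p=qT$ columns form $q$ groups of size $T$. The Group $\ell_0$ problem is
\begin{equation}\label{eq:main}
\min_{\bb}\quad h(\bb):=\|\y-\X\bb\|^2+\lambda_0\sum_{g=1}^q\mathbf 1(\bb_g\ne\mathbf 0).
\end{equation}
Hazimeh, Mazumder and Radchenko~\cite{HMR} compute approximate solutions by block coordinate descent (BCD) and by a local search that swaps up to $m$ groups. They certify optimality by branch-and-bound (BnB). Comparing with proximal gradient descent (PGD), they prove that
\begin{equation}\label{eq:hier}
\text{global minima}\ \subseteq\ m\text{-swap minima}\ \subseteq\ \text{BCD minima}\ \subseteq\ \text{PGD minima}.
\end{equation}
The inclusions do not say what a step to the left is worth. We measure it in observations. In particular, how much data does a larger swap size save?

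\smallskip\noindent\textbf{Local minima.}
For $T=1$, hierarchies of this kind are due to Beck and Eldar~\cite{BE} and to Hazimeh and Mazumder~\cite{HM}, who distinguish swaps with and without refitting. For Gaussian designs and small enough noise, Gamarnik and Zadik~\cite{GZ} show that single swaps recover the support when $n\ge Ck\log p$. Chen, Sheehan and Zadik~\cite{CSZ} locate the threshold for low-temperature local Markov chains up to constant factors. For groups, sufficient conditions for the success of related algorithms are given in~\cite{JJL,ZZZW}.

We study large groups, $T\gg\log q$. Large-group asymptotics were used for the $\ell_{2,1}$ relaxation by Stojnic, Parvaresh and Hassibi~\cite{SPH}. In the noiseless calculations of Donoho, Johnstone and Montanari~\cite{DJM}, with $T$ large and $k/q$ small, that relaxation needs about $2kT$ observations, and message passing with James--Stein shrinkage needs about $kT$. To our knowledge, the thresholds for the local classes in~\eqref{eq:hier} have not been determined in this regime. The obstacle here is overfitting. A \emph{typical} wrong model has coefficients large enough to protect its groups from removal, so no unusually well correlated predictors are involved.

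\smallskip\noindent\textbf{Certificates.}
The BnB method of~\cite{HMR} extends that of~\cite{HMS}. Conditions for a related root relaxation to be exact appear in~\cite{PWE}. The experiments in~\cite{HMR} show a strong dependence on the Big-M constant: an instance solved in twenty minutes is unsolved after a day when the constant is multiplied by $1.5$. We compute how the size of the smallest tree depends on this constant.

\smallskip\noindent\textbf{Contributions.}
Our results allow any fixed signal-to-noise ratio. In the noiseless case they read as follows.
\begin{itemize}
\item Wrong models of size $k$ leave the PGD minima at $n=(kTp^2)^{1/3}$ and the BCD minima at $n=\frac{3+\sqrt5}{2}kT$ (Theorem~\ref{thm:bcd}).
\item Our main result is the threshold for every swap size (Theorem~\ref{thm:swap}). It decreases from $2.618\,kT$ to about $1.604\,kT$ and is then constant. This corrects the statement in~\cite[Section 3.2]{HMR} that a large enough $m$ yields a global minimizer.
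\item Single swaps with refitting reach the true model from every start, in $(1+o(1))k$ steps, once $n\ge(1+\varepsilon)kT$ (Theorem~\ref{thm:refit}).
\item The smallest BnB tree has $q^{(d^*+o(1))k}$ leaves, for an explicit $d^*$ (Theorem~\ref{thm:bnb}).
\end{itemize}

\noindent\textbf{Organization.}
Section~\ref{sec:model} describes the model and its global minimizer. Section~\ref{sec:approx} treats the approximate algorithms, and Section~\ref{sec:mip} treats BnB. Proofs are in the appendix.

\smallskip\noindent\textbf{Notation.}
We write $[q]=\{1,\dots,q\}$, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. Norms are Euclidean or operator norms. For $S\subseteq[q]$, $\X_S$ and $\bb_S$ collect the groups in $S$. The least squares fit on $S$ is $\hb^S$, its residual is $\br^S$, and we set $\RSS(S)=\|\br^S\|^2$ and $H(S)=\RSS(S)+\lambda_0|S|$. The abbreviation w.h.p.\ means with probability tending to one.

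\section{Model considered}\label{sec:model}
\begin{assmp}\label{as}
We observe $\y=\X\bb^*+\beps$. The entries of $\X$ are independent $N(0,1/n)$. The vector $\bb^*$ is deterministic, has group support $S^*$ of size $k$, and satisfies $\|\bb_g^*\|=1$ for $g\in S^*$. The noise $\beps\sim N(\mathbf 0,\sigma^2\I)$ is independent of $\X$, with $\sigma^2=\nu k/n$ for a fixed $\nu\ge0$. Moreover,
\[
k\to\infty,\qquad q/k\to\infty,\qquad T/\log q\to\infty,\qquad \alpha_n:=n/(kT)\to\alpha\in(1,\infty).
\]
\end{assmp}
This assumption is in force throughout. The signal-to-noise ratio is $1/\nu$. Groups outside $S^*$ are called \emph{false}. We put
\[
\delta=\alpha-1,\qquad \Lambda=\alpha\lambda_0,
\]
and call a fixed $\lambda_0$ \emph{admissible} if $\nu<\Lambda<\nu+\delta$. For such penalties, Problem~\eqref{eq:main} selects the true model.

\begin{prop}\label{prop:global}
If $\lambda_0$ is admissible, there is $c>0$ such that, w.h.p., $H(S)\ge H(S^*)+c|S\triangle S^*|$ for all $S\subseteq[q]$. In particular, $\hb^{S^*}$ is the unique solution of~\eqref{eq:main}.
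\end{prop}
When $n\le kT$, every support of size $k$ interpolates the data. The threshold for the top level of~\eqref{eq:hier} is therefore $\alpha=1$.

Every member of the hierarchy is a least squares fit on its support. We call $\hb^S$ \emph{spurious} if $|S|=k$ and $S\ne S^*$. This corresponds to a user who tunes $\lambda_0$ until the algorithm returns the right number of groups.

\section{Approximate Algorithms}\label{sec:approx}
\subsection{Block Coordinate Descent}
As in~\cite[Theorem 1]{HMR}, we call $\hb^S$ a \emph{fixed point} for the step parameters $\hat L_g$ if
\begin{equation}\label{eq:fixed}
\max_{g\notin S}\frac{2}{\hat L_g}\|\X_g^\top\br^S\|^2\ \le\ \lambda_0\ \le\ \min_{g\in S}\frac{\hat L_g}{2}\|\hb^S_g\|^2.
\end{equation}
BCD uses $\hat L_g>2\|\X_g\|^2$, and PGD uses $\hat L_g=\hat L>2\|\X\|^2$. The next result covers both. It requires only $\liminf\alpha_n>1$, so that $\alpha_n$ may diverge.

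\begin{thm}\label{thm:bcd}
Suppose that w.h.p.\ $\hat L_g=(2+o(1))L_n$ uniformly in $g$, where $L_n\ge1$ is deterministic. Let
\[
R_n=\frac{(1+\nu)L_n^2\,\alpha_n^2}{(\alpha_n-1)^2(\alpha_n+\nu)}.
\]
\begin{enumerate}
\item If $\limsup R_n<1$, then w.h.p.\ no $\lambda_0>0$ has a spurious fixed point.
\item If $\liminf R_n>1$, then there is a deterministic $\lambda_0=\lambda_0(n)$ for which, w.h.p., a fraction $1-o(1)$ of all supports of size $k$ give fixed points.
\end{enumerate}
\end{thm}

\begin{remark}
With the longest permitted steps, BCD has $L_n=1$, and its threshold solves $(\alpha-1)^3=(1+\nu)(2\alpha-1)$. For $\nu=0$ the solution is $(3+\sqrt5)/2$. PGD has $L_n=(1+\sqrt{p/n})^2$, and its threshold is $n=[(1+\nu)kTp^2]^{1/3}$. The last inclusion in~\eqref{eq:hier} is thus worth a factor of order $(q/k)^{2/3}$ in sample size.
\end{remark}

\subsection{Local Combinatorial Search}
A \emph{swap} at $\hb^S$ sets the groups in some $S_1\subseteq S$ to zero and optimizes over the groups in some $S_2\subseteq S^c$. The coefficients on $S\setminus S_1$ stay fixed. We call $\hb^S$ an \emph{$m$-swap minimum} if no swap with $|S_1|\le m$ and $|S_2|\le m$ decreases $h$. The two sets may differ in size, and either may be empty. These are the terminal points of Algorithm~2 in~\cite{HMR}.

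For $0\le w<1$, define
\begin{equation}\label{eq:gamma}
\gamma_\alpha(w)=\frac{(\alpha-1)(\alpha-w)(\alpha-1+w)^2}{\alpha(1-w)(2\alpha-1-w)},
\end{equation}
and let $\gamma_\alpha(1)=\infty$. For $\mu\in[0,\infty]$, let $\alpha^*(\mu)$ be the unique $\alpha>1$ at which
\begin{equation}\label{eq:Phi}
\Phi(\alpha,\mu):=\max_{0\le x\le1}\frac{x+\nu}{\gamma_\alpha(x\wedge\mu)}
\end{equation}
equals one. Existence and uniqueness are checked in Section~\ref{pf:swap}.

\begin{thm}\label{thm:swap}
Let $m\ge1$ and $m/k\to\mu\in[0,\infty]$.
\begin{enumerate}
\item If $\alpha>\alpha^*(\mu)$, then w.h.p.\ no $\lambda_0>0$ has a spurious $m$-swap minimum.
\item If $\alpha<\alpha^*(\mu)$, then there are an admissible $\lambda_0$ and an $x\in(0,1)$ such that, w.h.p., a fraction $1-o(1)$ of the supports of size $k$ with exactly $\lfloor xk\rfloor$ false groups give $m$-swap minima.
\end{enumerate}
\end{thm}

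The proof rests on a formula for the effect of an arbitrary swap, with an error that is small relative to the size of the swap. At a support with $xk$ false groups, exchanging $wk$ of them for true groups helps if $x+\nu<\gamma_\alpha(w)$. This gives part~1. For part~2 we construct one admissible $\lambda_0$ that blocks all swaps at once, including those that change the model size or discard true groups.

\begin{table}[h]
\centering
\caption{The threshold $\alpha^*(\mu)$ for $n/(kT)$, evaluated numerically from~\eqref{eq:Phi}.}
\smallskip
\begin{tabular}{lccccc}
\toprule
$\mu=\lim m/k$ & $0$ & $0.1$ & $0.25$ & $0.5$ & $\infty$\\
\midrule
$\nu=0$ & $2.62$ & $2.47$ & $2.23$ & $1.84$ & $1.60$\\
$\nu=0.1$ & $2.69$ & $2.53$ & $2.30$ & $1.89$ & $1.72$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The value $\alpha^*(0)$ is the BCD threshold, so swaps of $o(k)$ groups gain nothing to first order. For $\nu=0$, the threshold solves $\gamma_\alpha(\mu)=1$ until $\mu\approx0.64$, and the last spurious minima to disappear are almost entirely false. For larger $\mu$ it equals $\alpha^*(\infty)\approx1.604$, and the last spurious minima have about $29\%$ false groups. A swap from one of these to the true support is permitted. It does not decrease $h$, because the retained coefficients were fitted together with the false groups. Since $\lambda_0$ in part~2 is admissible, the algorithm can stop at a nonglobal point even when $m=q$.
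\end{remark}

\begin{remark}\label{rem:unequal}
Equal group norms are least favorable. Part~1 of Theorems~\ref{thm:bcd} and~\ref{thm:swap} remains true if $\|\bb_g^*\|\ge1$ for $g\in S^*$, with $\sigma^2$ unchanged.
\end{remark}

\subsection{Swaps with refitting}
The gap between $\alpha^*(\infty)$ and $1$ is caused by holding the retained coefficients fixed. If they are refitted, swaps of one group close it.

\begin{thm}\label{thm:refit}
For every $\alpha>1$, w.h.p.\ each $S\ne S^*$ of size $k$ has groups $g\in S$ and $g'\notin S$ with
\[
\RSS\big((S\setminus\{g\})\cup\{g'\}\big)\le\RSS(S)-\delta/\alpha+o(1),
\]
uniformly in $S$. Repeating the best such exchange reaches $S^*$ from every support of size $k$ in at most $(1+o(1))k$ steps.
\end{thm}

\section{Mixed Integer Programming}\label{sec:mip}
The Big-M formulation in~\cite{HMR} imposes $\|\bb_g\|\le Mz_g$ with $z_g\in\{0,1\}$. A BnB node fixes $z_g=1$ on a set $\cN$ and $z_g=0$ on a set $\cZ$. Its relaxation has value
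\begin{equation}\label{eq:node}
\mathrm{LB}(\cN,\cZ)=\min_{\bb_\cZ=\mathbf 0,\ \max_g\|\bb_g\|\le M}\ \|\y-\X\bb\|^2+\lambda_0|\cN|+\frac{\lambda_0}{M}\sum_{g\notin\cN\cup\cZ}\|\bb_g\|.
\end{equation}
A \emph{certificate} is a binary tree, branching on one $z_g$ at each internal node, in which every leaf satisfies $\mathrm{LB}\ge h^*:=\min h$. Let $\mathcal T$ be the smallest number of leaves in a certificate. It bounds from below the work of an exact solver that uses~\eqref{eq:node}, whatever its warm start, branching rule and search order.

Put $\kappa=\Lambda/(2M)$ and, for $u,v\ge0$,
\begin{equation}\label{eq:Psi}
\Psi(u,v)=\delta(\Lambda-\nu)-\Lambda u+uv-(\sqrt{uv}-\kappa)_+^2.
\end{equation}
For admissible $\lambda_0$, this function is concave in $u$, positive at $u=0$, and tends to $-\infty$. It therefore has a unique positive zero $u^*(v)$. Define
\[
d^*=\max\{\delta-u^*(\nu),\ \alpha-u^*(1+\nu)\}.
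\]
Since $\Psi(\delta,\nu)\le0$, we have $d^*\ge0$.

\begin{thm}\label{thm:bnb}
Suppose that $\log k=o(\log q)$, that $\lambda_0$ is admissible with $\Lambda\ge2\nu$, and that $M$ is fixed with $M^2>1+2\nu/\delta$. Then
\[
\frac{\log\mathcal T}{k\log q}\longrightarrow d^*\qquad\text{in probability.}
\]
If $\delta\nu<\kappa^2$ and $u^*(1+\nu)>\alpha$, then w.h.p.\ $\mathcal T\le2^k$.
\end{thm}
Both upper bounds are attained by branching first on $S^*$, which Theorem~\ref{thm:refit} finds in polynomial time. The condition $\Lambda\ge2\nu$ says that $\lambda_0$ is asymptotically at least the $C_p$ penalty $2\sigma^2T$. The smallest valid $M$ satisfies $M^2\to1+\nu/\delta$. Thus, when $\nu=0$, the theorem covers every admissible $\lambda_0$ and every $M>1$.

\begin{remark}
For $\nu=0$ and $\lambda_0\downarrow0$,
\[
d^*\longrightarrow\Big[\alpha-\Big(\frac1{2M}+\sqrt{\alpha-1+\frac1{4M^2}}\Big)^2\Big]_+.
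\]
If $1<M<\sqrt\alpha$ and $\lambda_0$ is small, there is a certificate whose size does not depend on $q$. If $M>\sqrt\alpha$, then $\Psi(\alpha,1)\le\Lambda(\sqrt\alpha/M-1)<0$, so $d^*>0$ for every admissible $\lambda_0$. In that case the optimum is easy to find, but BnB needs $q^{\Theta(k)}$ nodes to certify it.
\end{remark}

\begin{remark}
More data can enlarge the tree. Fix $\nu>0$, $M$ and $\Lambda$, so that $\lambda_0$ is a fixed multiple of $\sigma^2T$. Then $d^*\sim\alpha\nu/\Lambda$ as $\alpha\to\infty$.
\end{remark}

\section{Concluding Remarks}
With large groups, every level of the hierarchy~\eqref{eq:hier} has an explicit threshold. The comparison suggests that effort spent on larger swaps is better spent on refitting. The thresholds concern all local minima of size $k$, and a well initialized run may avoid the spurious ones. We have not treated correlated designs, ridge regularization, or groups of size $O(\log q)$. The synthetic experiments in~\cite{HMR} use small, correlated groups, so any comparison with them is qualitative.

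\appendix
\section{Proofs}
\subsection{Estimates for one support}
Let $N=n/T$, and write $A\simeq B$ for $A=B+o(B)$. We say that an estimate holds \emph{at speed} $\ell\ge T$ if, for each fixed $\eta>0$ and all large $n$, its $o(\cdot)$ terms are at most $\eta$ times their arguments, outside an event of probability $e^{-c\ell}$. Here $c>0$ may depend on $\eta$, but not on the sets of groups involved. For a chi-square variable $\chi_l^2$ and a standard normal $\zeta$, the usual tail bounds give
\[
\chi_l^2=l+o(l+\ell)\quad\text{and}\quad\zeta=o(\sqrt\ell)\qquad\text{at speed }\ell.
\]
Because $T\gg\log q$, we have $\sum_{i\ge1}q^{Ci}e^{-ciT}\to0$. This yields the following union bound.
\begin{itemize}
\item[(U)] If, for each $i\ge1$, at most $q^{Ci}$ estimates hold at speed $iT$, then w.h.p.\ all of them hold simultaneously.
\end{itemize}
We also use that the singular values of an $l\times l'$ standard Gaussian matrix, $l\ge l'$, lie within $\sqrt{l'}+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$~\cite{DS}.

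The next lemma allows arbitrary group norms in $\bb^*$.

\begin{lem}\label{lem:one}
Fix $c_0>0$ and a set $S$ with $|S|\le(1-c_0)N$. Write $\hb=\hb^S$, $\br=\br^S$ and
\[
J=S^*\setminus S,\qquad D=N-|S|,\qquad V=\|\bb_J^*\|^2+\nu k.
\]
Let $S_1\subseteq S$ and $S_2\subseteq S^c$ have sizes $a$ and $b\le N$, and put $B_i=\|\bb^*_{S_i}\|^2$. Then:
\begin{enumerate}
\item[(a)] $\|\br\|^2\simeq VD/N$ at speed $n$.
\item[(b)] $\|\hb_{S_1}\|^2\simeq B_1+aV/D$ at speed $aT$.
\item[(c)] $\|\X_{S_2}^\top\br\|^2\simeq(B_2D^2+bVD)/N^2$ at speed $bT$.
\item[(d)] $\RSS(S\setminus S_1)-\RSS(S)\simeq[B_1(D+a)+aV]/N$ at speed $aT$.
\item[(e)] At speed $(a+b)T$, the swap $(S_1,S_2)$ changes the residual sum of squares by
\[
\Big(1-\frac bN\Big)\Big[\frac{VD}N+B_1+\frac{aV(N-a)}{ND}-\frac{B_2(D+a)^2}{N^2}\Big]-\frac{VD}N+o(\cE),
\]
where $\cE=B_1+B_2+(a+b)V/N$.
\end{enumerate}
\end{lem}

\begin{proof}
The vector $\be=\X_J\bb_J^*+\beps$ is $N(\mathbf 0,(V/n)\I)$ and independent of $\X_S$. The residual $\br$ is its projection on a space of dimension $DT$, which gives (a).

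The error $\bt=\hb_S-\bb_S^*=(\X_S^\top\X_S)^{-1}\X_S^\top\be$ is spherically symmetric. By the distribution of a quadratic form in an inverse Wishart matrix~\cite[Section 3.2]{Mu}, $\|\bt\|^2$ has the law of $V\chi^2_{|S|T}/\chi^2_{DT+1}$, with independent numerator and denominator. So $\bt$ is distributed as a standard Gaussian vector times $\sqrt V/\chi_{DT+1}$. Expanding $\|\bb^*_{S_1}+\bt_{S_1}\|^2$ gives (b), since the cross term is $o(\sqrt{B_1aV/D})$.

Suppose that $B_2>0$, and let $\bphi=\X_{S_2}\bb^*_{S_2}$. After an orthogonal change of coefficients, the columns of $\X_{S_2}$ are $\bphi/\sqrt{B_2}$ and $bT-1$ Gaussian columns independent of $(\X_S,\be,\bphi)$. Regressing $\bphi$ on $\be$ gives
\begin{equation}\label{eq:phi}
\bphi=\frac{B_2}{V}\be+\bphi',
\end{equation}
where $\bphi'$ is centered Gaussian, independent of $(\X_S,\be)$, with covariance at most $(B_2/n)\I$. Since $\langle\be,\br\rangle=\|\br\|^2$,
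\[
\|\X_{S_2}^\top\br\|^2=\Big(\frac{\sqrt{B_2}\,\|\br\|^2}{V}+O\Big(\frac{|\zeta|\,\|\br\|}{\sqrt n}\Big)\Big)^2+\frac{\|\br\|^2}{n}\chi^2_{bT-1}.
\]
This gives (c). If $B_2=0$, all $bT$ columns are independent of $(\X_S,\be)$, and the terms involving $\bphi$ are absent, here and below.

Let $\Q$ project on the orthogonal complement of the columns of $\X_{S\setminus S_1}$, and let $\bPi$ project on the range of $\Q\X_{S_1}$. Their ranks are $(D+a)T$ and $aT$. The normal equations give $\Q\X_{S_1}\bt_{S_1}=\bPi\be$, so
\begin{equation}\label{eq:drop}
\RSS(S\setminus S_1)-\RSS(S)=\|\Q\X_{S_1}\hb_{S_1}\|^2=\|\Q\X_{S_1}\bb^*_{S_1}+\bPi\be\|^2.
\end{equation}
The two summands have squared norms $B_1\chi^2_{(D+a)T}/n$ and $V\chi^2_{aT}/n$. Their inner product is $\|\Q\X_{S_1}\bb^*_{S_1}\|\sqrt{V/n}\,\zeta$. This gives (d).

For (e), all estimates are taken at speed $(a+b)T\le2n$. Given $\X_{S\setminus S_1}$, the matrix $(\I-\Q)\X_{S_1}$ is independent of $(\Q\X_{S_1},\be)$, and this pair determines $\hb_{S_1}$. Hence $\|(\I-\Q)\X_{S_1}\hb_{S_1}\|^2=\|\hb_{S_1}\|^2\chi^2_{(|S|-a)T}/n$. At the present speed, the computations for (b) and (d) have error $o(\cE)$. Adding~\eqref{eq:drop}, we obtain
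\begin{equation}\label{eq:loss}
\|\X_{S_1}\hb_{S_1}\|^2=B_1+\frac{aV(N-a)}{ND}+o(\cE).
\end{equation}
After $S_1$ is removed, the residual is $\br_1=\br+\X_{S_1}\hb_{S_1}$. The two terms are orthogonal, so~\eqref{eq:loss} is the increase in the residual sum of squares. In particular, $(a+b)\|\br_1\|^2/N=O(\cE)$. Next,
\begin{align*}
\langle\br_1,\be\rangle&=\|\br\|^2+\|\bPi\be\|^2+\langle\X_{S_1}\bb^*_{S_1},\be\rangle+\langle(\I-\Q)\X_{S_1}\bt_{S_1},\be\rangle\\
&=V(D+a)/N+o\big(V+\sqrt{B_1V}\big).
\end{align*}
Indeed, the last two inner products are conditionally centered Gaussian, with variances at most $B_1\|\be\|^2/n$ and $\|\bt\|^2\|\be\|^2/n$, and both $\|\be\|^2$ and $\|\bt\|^2$ are $O(V)$. Using~\eqref{eq:phi}, $\|\bphi\|^2\simeq B_2$ and $B_2\le V$, we get
\[
\omega:=\langle\br_1,\bphi\rangle/\|\bphi\|=\sqrt{B_2}\,(D+a)/N+o(\sqrt\cE).
\]
The other $bT-1$ columns, projected on $\bphi^\perp$, span a uniformly random subspace. Optimizing over $S_2$ therefore decreases $\|\br_1\|^2$ by
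\begin{equation}\label{eq:gain}
\omega^2+(\|\br_1\|^2-\omega^2)\,W,
\end{equation}
where $W$ is the share of the first $bT-1$ terms in a sum of $n-1$ squared standard normals. Thus $W=b/N+o((a+b)/N)$. Subtracting~\eqref{eq:gain} from~\eqref{eq:loss} gives (e).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:global}}
Let $S$ omit $j=xk$ true groups and contain $f=dk$ false groups, and put $A=S\cap S^*$. Lemma~\ref{lem:one}(d), applied to $S^*$, gives $\RSS(A)-\RSS(S^*)\simeq j(N-k+j+\nu k)/N$ at speed $jT$. The difference $\RSS(A)-\RSS(S)$ is $(j+\nu k)/n$ times a chi-square variable with $[f\wedge(N-k+j)]T$ degrees of freedom, which we estimate at speed $(j+f)T$. By (U), w.h.p.\ and uniformly in $S$,
\[
\frac\alpha k\,[H(S)-H(S^*)]=\Psi_0(x,d)+o(x+d),
\]
where
\[
\Psi_0(x,d)=x(\delta+x+\nu)-[d\wedge(\delta+x)](x+\nu)+\Lambda(d-x).
\]
On $[0,\delta+x]$ this is affine in $d$, with end values $x(\delta+\nu-\Lambda+x)$ and $\delta(\Lambda-\nu)$. Beyond that interval it has slope $\Lambda$. By admissibility, there is $c'>0$ such that
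\begin{equation}\label{eq:Psi0}
\Psi_0(x,d)\ge c'(x+d)\qquad\text{for }0\le x\le1,\ d\ge0.
\end{equation}
The proposition follows.\qed

\subsection{Proof of Theorem~\ref{thm:bcd}}
Put $D=N-k$ and $R(V)=L_n^2N^2V/[D^2(D+V)]$. This function is increasing, and $R(V_0)=R_n$ for $V_0=(1+\nu)k$.

\textbf{Part 1.} Let $|S|=k$, and let $F=S\setminus S^*$ and $J=S^*\setminus S$ have size $j\ge1$. There are at most $q^{2j}$ such supports. If~\eqref{eq:fixed} holds, then summing over $F$ and $J$ gives
\[
L_n^2\|\hb_F^S\|^2\ge(1-o(1))\|\X_J^\top\br^S\|^2.
\]
By Lemma~\ref{lem:one}(b), (c) and (U), this implies $R(j+\nu k)\ge1-o(1)$, uniformly in $S$. That contradicts $\limsup R_n<1$. In the setting of Remark~\ref{rem:unequal}, the argument of $R$ is $jV/\|\bb_J^*\|^2\le V_0$, and the same contradiction follows.

\textbf{Part 2.} Since $q/k\to\infty$, all but a fraction $o(1)$ of the supports of size $k$ have $j=k-o(k)$. Fix one of them. Apply Lemma~\ref{lem:one}(b) and (c) to single groups, and take a union bound over the $q$ groups. W.h.p.,
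\[
\min_{g\in S}\|\hb^S_g\|^2\ge(1-o(1))\frac{V_0}D,\qquad
\max_{g\notin S}\|\X_g^\top\br^S\|^2\le(1+o(1))\frac{D(D+V_0)}{N^2}.
\]
As $\liminf R_n>1$, condition~\eqref{eq:fixed} then holds with $\lambda_0=\sqrt{V_0(D+V_0)}/N$. The expected fraction of supports that fail is $o(1)$, and Markov's inequality completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:swap}}\label{pf:swap}
Write $\gamma=\gamma_\alpha$ and
\[
\tilde\gamma(w)=\frac{\gamma(w)}{\delta+w}=\frac{\delta(\alpha-w)(\delta+w)}{\alpha(1-w)(\alpha+\delta-w)}.
\]
Both $(\alpha-w)/(1-w)$ and $(\delta+w)/(\alpha+\delta-w)$ increase with $w$. Both $[\delta^{-1}+(\alpha-w)^{-1}]^{-1}$ and $(\delta+w)/\alpha$ increase with $\alpha$. Hence $\tilde\gamma$ and $\gamma$ are strictly increasing in $w<1$ and in $\alpha$. It follows that $\Phi$ is continuous and strictly decreasing in $\alpha$. It tends to infinity as $\alpha\downarrow1$, by taking $x=1/2$. It tends to zero as $\alpha\to\infty$, since $\gamma\ge\gamma(0)=\delta^3/(\alpha+\delta)$. So $\alpha^*(\mu)$ is well defined.

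Let $S$ have size $k$ and contain $j=xk\ge1$ false groups, and put $v=x+\nu$. Consider a swap with $a=sk$ and $b=tk\le N$. Then $B_1\ge(a-j)_+$, $B_2\le b\wedge j$ and $\cE=O(a+b)$. By Lemma~\ref{lem:one}(e), at speed $(a+b)T$,
\begin{equation}\label{eq:change}
\frac\alpha k\times(\text{change in }h)\ \ge\ \Delta(s,t)+o(s+t),
\end{equation}
where
\[
\Delta(s,t)=\Big(1-\frac t\alpha\Big)\Big[v\delta+\alpha(s-x)_++\frac{vs(\alpha-s)}\delta-\frac{(t\wedge x)(\delta+s)^2}\alpha\Big]-v\delta+\Lambda(t-s).
\]
Equality holds in~\eqref{eq:change} if only false groups leave and only true groups enter. Since $(\alpha-w)^2-\delta^2=(1-w)(\alpha+\delta-w)$, direct substitution gives
\begin{equation}\label{eq:diag}
\Delta(w,w)=\frac{w(\alpha-w)(\delta+w)^2}{\alpha^2}\Big[\frac v{\gamma(w)}-1\Big],\qquad 0\le w\le x.
\end{equation}

\textbf{Part 1.} Suppose first that $\mu=0$. Removing one group costs at most $\|\X_g\|^2\|\hb_g^S\|^2$, and adding one gains at least $\|\X_g^\top\br^S\|^2/\|\X_g\|^2$. So an $m$-swap minimum satisfies~\eqref{eq:fixed} with $\hat L_g=2\|\X_g\|^2=2+o(1)$. The inequality $\Phi(\alpha,0)<1$ is equivalent to $\lim R_n<1$ with $L_n=1$, and Theorem~\ref{thm:bcd} applies.

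Now let $\mu>0$. For each $S$, fix a swap of $m\wedge j$ false groups for the same number of true groups. As $m\wedge j\ge cj$, the equality case of~\eqref{eq:change} holds at speed $jT$. By (U), it holds w.h.p.\ for all $S$. Since $\Phi(\alpha,\mu)<1$, uniform continuity shows that the bracket in~\eqref{eq:diag}, at $w=x\wedge(m/k)$, is below a negative constant. The swap therefore decreases $h$, whatever the value of $\lambda_0$.

In the setting of Remark~\ref{rem:unequal}, add the strongest missing groups and divide the formula in Lemma~\ref{lem:one}(e) by $B_2/b\ge1$. This replaces $V$ by $bV/B_2\le j+\nu k$, and the argument is unchanged.

\textbf{Part 2.} We use the following deterministic lemma, proved in the next subsection.

\begin{lem}\label{lem:calc}
If $\Phi(\alpha,\mu)>1$, there are $x\in(0,1)$, $\Lambda\in(\nu,\nu+\delta)$ and $c>0$ such that one of the following holds.
\begin{enumerate}
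\item[(A)] $\Lambda>v$, and $\Delta(s,t)\ge c(s+t)$ on $[0,1]\times[0,\alpha]$.
\item[(B)] $\Delta(s,t)\ge c(s+t)$ on $[0,\mu']^2$ for some $\mu'\in(\mu,1)$.
\end{enumerate}
\end{lem}

Take $\lambda_0=\Lambda/\alpha$, and fix a support of size $k$ with $\lfloor xk\rfloor$ false groups. Since $x>0$, the rounding changes $\Delta$ by $o(s+t)$. There are at most $q^i$ swaps with $a+b=i$. By~\eqref{eq:change} and (U), w.h.p.\ every nonempty permitted swap with $b\le N$ increases $h$.

Swaps with $b>N$ are permitted only in case (A). They increase $h$ by at least
\[
\lambda_0(N-k)-\|\br^S\|^2=(k\delta/\alpha)(\Lambda-v+o(1))>0.
\]
A swap that leaves some groups of $S_2$ at zero is a swap with a smaller $S_2$, so it is already covered. Thus each such support gives an $m$-swap minimum with probability $1-o(1)$, uniformly. Markov's inequality completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:calc}}
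Put $\Lambda_1=\delta(v+\delta)/\alpha$, and note that $\Lambda_1<\nu+\delta$ when $x<1$. We use three facts.
\begin{enumerate}
\item[(i)] For $t\le\alpha$, the function $\Delta$ is concave in $s$ on $[0,x]$ and on $[x,1]$.
\item[(ii)] For $t\le x$, we have $\Delta(0,t)=(\Lambda-\Lambda_1)t+\delta^2t^2/\alpha^2$.
\item[(iii)] If $0<w\le x$, $v>\gamma(w)$ and $\Lambda=\Lambda_1$, then $\Delta(w,t)>0$ for $0\le t\le w$.
\end{enumerate}
The first two are immediate. For (iii), let $E$ be the square bracket in the definition of $\Delta(w,w)$. By~\eqref{eq:diag}, $\Delta(w,w)>0$, so $E>v\delta$. The function $\Delta(w,\cdot)$ is convex on $[0,w]$, and its left derivative at $w$ is
\[
\Lambda_1-\frac E\alpha-\frac{(\alpha-w)(\delta+w)^2}{\alpha^2}.
\]
This is negative, because $(\alpha-w)(\delta+w)=\alpha\delta+w(1-w)\ge\alpha\delta$. Hence $\Delta(w,t)\ge\Delta(w,w)>0$.

\smallskip
\textbf{Case A: $x+\nu>\gamma(x)$ for some $x\in[0,1)$.}

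\emph{Step 1: such an $x$ can be chosen with $0<x\le1/3$ and $x<\delta$.} Since $(\alpha-w)(\alpha+\delta-w)\ge3\delta(1-w)$,
\[
\frac{\gamma'(w)}{\gamma(w)}=\frac2{\delta+w}+\frac1{1-w}-\frac{\delta}{(\alpha-w)(\alpha+\delta-w)}\ge\frac2{\delta+w}+\frac2{3(1-w)}.
\]
Thus $\gamma'(w)\ge2\tilde\gamma(1/3)+\gamma(1/3)$ for $w\ge1/3$. Suppose that no $x\le1/3$ works, so that $\gamma(1/3)\ge1/3+\nu$. If $\delta\le2/3$, then $\tilde\gamma(1/3)\ge\gamma(1/3)\ge1/3$. If $\delta\ge2/3$, both quantities are at least their common value $2/5$ at $\alpha=5/3$. Either way $\gamma'\ge1$ on $[1/3,1)$, so no larger $x$ works either. This is a contradiction.

Next, $\gamma(w)/w$ increases for $w\ge\delta$, because $(\delta+w)^2/w$ does. So if some $x\ge\delta$ works, then $\delta$ works too. The inequality is strict, so a small perturbation gives $0<x<\delta$.

\emph{Step 2: reduction to two segments.} Let $\Lambda_0=\max(v,\Lambda_1)$, which lies in $(\nu,\nu+\delta)$. We will take $\Lambda$ slightly above $\Lambda_0$. By (i), it suffices to show that $\Delta(0,t)\ge ct$, $\Delta(x,t)>0$ and $\Delta(1,t)>0$ on $[0,\alpha]$. The function $\Delta$ is affine in $t$ on $[x,\alpha]$, and $\Delta(s,\alpha)\ge(\Lambda-v)\delta>0$. So only $t\le x$ matters, and there (ii) handles $s=0$. By compactness, it remains to prove that $\Delta(x,t)$ and $\Delta(1,t)$ are positive on $[0,x]$ when $\Lambda=\Lambda_0$. We use the identity
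\begin{align*}
\Delta(s,t)={}&v(1-s)\Big[\frac t\alpha+\Big(1-\frac t\alpha\Big)\frac s\delta\Big]
+\Big(1-\frac t\alpha\Big)\Big[\alpha(s-x)_+-\frac{(t\wedge x)(\delta+s)^2}\alpha\Big]\\
&+(\Lambda-v)(t-s).
\end{align*}

\emph{Step 3: the segment $s=x$.} If $\Lambda_0=\Lambda_1$, apply (iii). If $\Lambda_0=v$, then $\Delta(x,0)>0$ and, for $0<t\le x$,
\[
\frac{\Delta(x,t)}{t(1-t/\alpha)}=v(1-x)\Big[\frac1{\alpha-t}+\frac x{t\delta}\Big]-\frac{(\delta+x)^2}\alpha.
\]
The right side decreases in $t$, since $(\alpha-x)^2>x\delta$. It is positive at $t=x$ by~\eqref{eq:diag}.

\emph{Step 4: the segment $s=1$.} Here $\Delta(1,t)=(\alpha-t)(1-x-t)-(\Lambda_0-v)(1-t)$. From $v>\gamma(0)$ we get
\[
\Lambda_0-v=\frac{(\delta^2-v)_+}\alpha\le\frac{\delta^2}{\alpha+\delta}<\frac\delta2.
\]
Also $1-x-t\ge(1-t)/2$ for $t\le x\le1/3$. Hence $\Delta(1,t)\ge(1-t)^2/2>0$. This proves (A).

\smallskip
\textbf{Case B: $x+\nu\le\gamma(x)$ for all $x\in[0,1)$.} Then $\Phi(\alpha,\mu)>1$ forces $\mu<1$ and $1+\nu>\gamma(\mu)$. Choose $\mu<\mu'<x<1$ with $x+\nu>\gamma(\mu')$. Since $\nu\le\gamma(0)<\delta^2$, we have $\Lambda_1>\nu$. Take $\Lambda$ slightly above $\Lambda_1$. Fact (ii) handles $s=0$, fact (iii) handles $s=\mu'$, and fact (i) then gives (B).\qed

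\subsection{Proof of Theorem~\ref{thm:refit}}
Let $F=S\setminus S^*$ and $J=S^*\setminus S$ have size $j\ge1$. Put $V=j+\nu k$ and $D=N-k$, and define $\be$ as in the proof of Lemma~\ref{lem:one}.

\emph{Removing a false group.} Let $\mathbf Y=\X_S(\X_S^\top\X_S)^{-1}$, and let $\bPi_g$ project on the range of its block $\mathbf Y_g$. By~\eqref{eq:drop}, $\RSS(S\setminus\{g\})-\RSS(S)=\|\bPi_g\be\|^2$ for $g\in F$. The matrix $\sum_{g\in F}\bPi_g$ has trace $jT$ and is dominated by $\mathbf Y\mathbf Y^\top/s_{\min}(\mathbf Y)^2$. Its norm is therefore at most the squared condition number of $\X_S$, which is $O(1)$ outside an event of probability $e^{-cn}$. Conditional on $\X_S$, Bernstein's inequality for weighted chi-square sums gives $\sum_{g\in F}\|\bPi_g\be\|^2\simeq jV/N$ at speed $jT$. So some false group can be removed at a cost of at most $V/N+o(1)$.

\emph{Adding a true group.} Fix any $S'$ of size $k-1$ with $S^*\setminus S'=J$. Let $\Q$ project on the orthogonal complement of its columns, and put $\br=\Q\be$ and $\bphi_g=\X_g\bb^*_g$ for $g\in J$. Arguing as for~\eqref{eq:gain} inside the range of $\Q$,
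\[
\RSS(S')-\RSS(S'\cup\{g\})=\omega_g^2+(\|\br\|^2-\omega_g^2)W_g,\qquad \omega_g=\frac{\langle\bphi_g,\br\rangle}{\|\Q\bphi_g\|}.
\]
The $W_g$ are independent, and $W_g\simeq1/D$ at speed $T$. By a binomial tail bound, $W_g\ge(1-o(1))/D$ for at least two thirds of the groups in $J$, at speed $jT$.

Write $\bphi_g=\be/V+\bphi'_g$. The vectors $\bphi'_g$ are jointly Gaussian, independent of $\br$, with joint covariance at most $\I/n$. So $\sum_{g\in J}\langle\bphi_g',\br\rangle^2$ is stochastically at most $\|\br\|^2\chi_j^2/n$, which is $o(j)$ at speed $jT$. Both $\|\br\|^2/V$ and $\|\Q\bphi_g\|^2$ equal $\delta/\alpha+o(1)$ at speed $n$. Hence $\omega_g^2=\delta/\alpha+o(1)$ for at least two thirds of the groups in $J$. Some group has both properties, and adding it gains at least $\delta/\alpha+V/N-o(1)$.

By (U), these two conclusions hold w.h.p.\ for all $S$ and all $S'$. Combining them proves the first claim. By Lemma~\ref{lem:one}(a) and (U), $\RSS(S)-\RSS(S^*)\le(1+o(1))k\delta/\alpha$ for all $S$ of size $k$. This bounds the number of steps.\qed

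\subsection{Proof of Theorem~\ref{thm:bnb}}
By Proposition~\ref{prop:global} and Lemma~\ref{lem:one}, w.h.p.\ the minimizer satisfies the Big-M bound and $h^*=k(\Lambda+\nu\delta)/\alpha+o(k)$. Let $K=\lambda_0\sqrt N/(2M)\simeq\kappa\sqrt{k/\alpha}$, and define
\[
\Theta(S)=\lambda_0|S|+\|\br^S\|^2-(\|\br^S\|-K)_+^2.
\]
Suppose that $S$ omits $xk$ true groups and contains $dk$ false ones, with $d$ bounded. Put $u=(\delta+x-d)_+$ and $v=x+\nu$. At speed $n$ we have $\|\br^S\|^2=kuv/\alpha+o(k)$. So, by (U), w.h.p.\ and uniformly over such $S$,
\begin{equation}\label{eq:Theta}
\frac\alpha k\,[\Theta(S)-h^*]\ge\Psi(u,v)+o(1),\qquad\text{with equality if }d\le\delta+x.
\end{equation}
For $d\le\delta+x$, expanding both sides shows that
\begin{equation}\label{eq:PsiPsi}
\Psi(u,v)=\Psi_0(x,d)-(\sqrt{uv}-\kappa)_+^2.
\end{equation}

\textbf{Upper bound.} Fix $d>d^*$. We claim that $\Psi(u,v)>0$ for all $x\in[0,1]$. This is clear if $u=0$. If $u>0$ and $\sqrt{uv}\le\kappa$, it follows from~\eqref{eq:Psi0} and~\eqref{eq:PsiPsi}. Since $uv$ is nondecreasing in $x$, the remaining values of $x$, if any, form an interval with closure $[x_1,1]$. On it,
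\[
\Psi(u,v)=\delta(\Lambda-\nu)-\Lambda u+2\kappa\sqrt{uv}-\kappa^2,
\]
which is concave in $x$. It is positive at $x=1$, where $u<u^*(1+\nu)$. It is positive at $x_1$, where either $\sqrt{uv}=\kappa$, or $x_1=0$ and $u<u^*(\nu)$. This proves the claim.

Consider a node with $S^*\subseteq\cN\cup\cZ$. Fix a small $\eta>0$, and let $\bw$ be the nonnegative multiple of $\br^\cN$ with norm $\|\br^\cN\|\wedge[K/(1+\eta)]$. Use $\|\y-\X\bb\|^2\ge2\langle\bw,\y-\X\bb\rangle-\|\bw\|^2$ in~\eqref{eq:node}, and minimize over each group separately. Since $\X_\cN^\top\bw=\mathbf 0$, this gives
\begin{equation}\label{eq:dual}
\mathrm{LB}(\cN,\cZ)\ge\lambda_0|\cN|+2\|\bw\|\|\br^\cN\|-\|\bw\|^2-\Xi(\cN),
\end{equation}
where
\[
\Xi(\cN)=\sum_{g\notin S^*\cup\cN}\big(2M\|\X_g^\top\bw\|-\lambda_0\big)_+.
\]
The matrices in this sum are independent of $\bw$. So $\Xi(\cN)$ is at most $\lambda_0/\sqrt T$ times a sum of at most $q$ independent copies of $Y=(\chi_T-(1+\eta)\sqrt T)_+$. Gaussian concentration gives $\mathbb Ee^{\eta\sqrt TY}\le1+e^{-\eta^2T/2}$. Therefore, for large $n$,
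\begin{equation}\label{eq:Xi}
\mathbb P\big(\Xi(\cN)>\eta\lambda_0i\big)\le2e^{-\eta^2iT}\quad(i\ge1),\qquad
\mathbb P\big(\Xi(\cN)>0\big)\le qe^{-\eta^2T/2}.
\end{equation}
Take $i=k$ and a union bound over the $q^{O(k)}$ sets $\cN$ of size $O(k)$. W.h.p., all the corresponding nodes satisfy $\mathrm{LB}\ge\Theta(\cN)-O(\eta k)$. For small $\eta$, the claim and~\eqref{eq:Theta} show that $\mathrm{LB}>h^*$ whenever $\cN$ contains exactly $f=\lceil dk\rceil$ false groups.

Now branch first on $S^*$ and then on the false groups. Stop when $f$ false groups have been fixed to one, or when all variables are fixed. The result is a certificate with at most $2^k(q+1)^f$ leaves. Letting $d\downarrow d^*$ proves the upper bound.

\textbf{The bound $2^k$.} Branch only on $S^*$, and consider a leaf that excludes $j=xk$ true groups. Since $\delta\nu<\kappa^2$, there is $x_0>0$ such that, for small $\eta$, w.h.p.\ $\bw=\br^\cN$ at all leaves with $x\le x_0$. At these leaves, \eqref{eq:dual} and Proposition~\ref{prop:global} give $\mathrm{LB}\ge h^*+cj-\Xi(\cN)$. Apply~\eqref{eq:Xi} with $i=j$ to the at most $k^j$ leaves with a given $j\ge1$, and use its second bound for $j=0$. For $\eta<c/\lambda_0$, w.h.p.\ all these leaves have $\mathrm{LB}\ge h^*$.

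For $x\ge x_0$, the proof of the claim applies with $d=0$, because now $x_1>0$ and $\alpha<u^*(1+\nu)$. So $\mathrm{LB}>h^*$ at the remaining leaves as well.

\textbf{Lower bound.} We show that each leaf can serve only a few of many candidate supports. This counting method is standard for BnB lower bounds; see Chv\'atal~\cite{Ch}. There is nothing to prove if $d^*=0$, so let $0<d<d^*$. For some $x\in\{0,1\}$, the values $u=\delta+x-d$ and $v=x+\nu$ satisfy $u>u^*(v)$, and hence $\Psi(u,v)<0$. Let $A=S^*$ if $x=0$, and $A=\emptyset$ if $x=1$. Consider the supports $S=A\cup F$, where $F$ consists of $f=\lfloor dk\rfloor$ false groups.

We first check that
\begin{equation}\label{eq:box}
1-x+v/u<M^2.
\end{equation}
If $x=0$, then $\Psi(u,v)<0$ implies $\Lambda u>\delta(\Lambda-\nu)\ge\delta\Lambda/2$. So $1+\nu/u\le1+2\nu/\delta<M^2$. If $x=1$, then~\eqref{eq:Psi0} and~\eqref{eq:PsiPsi} force $\sqrt{uv}>\kappa$. It follows that
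\[
\Lambda u-2\kappa\sqrt{uv}>\delta(\Lambda-\nu)-\kappa^2>0,
\]
because $\delta>\Lambda-\nu\ge\Lambda/2>\kappa$. Thus $\sqrt{v/u}<\Lambda/(2\kappa)=M$.

Call $F$ \emph{good} if $\max_g\|\hb^S_g\|\le M$. By Lemma~\ref{lem:one}(b) and~\eqref{eq:box}, each $F$ is good with probability $1-o(1)$. So w.h.p.\ at least half of the sets $F$ are good. By the singular value bound and a union bound, w.h.p.\ every set $U$ of $k^3$ groups also satisfies
\[
\X_U\X_U^\top\succeq(1-o(1))(k^3/N)\,\I.
\]

Take any certificate and a good $F$. Let $(\cN,\cZ)$ be the leaf with $\cN\subseteq S\subseteq\cZ^c$. Suppose that $\cZ^c\setminus S$ contains a set $U$ of $k^3$ groups. For $\tau\in[0,1]$, let $\bb_U$ be the minimum-norm solution of $\X_U\bb_U=\tau\br^S$. Then $\|\bb_U\|=O(k^{-1/2})$, which is below $M$ for large $k$. By the Cauchy--Schwarz inequality,
\[
\sum_{g\in U}\|\bb_g\|\le(1+o(1))\tau\sqrt N\,\|\br^S\|.
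\]
The vector equal to $\hb^S$ on $S$, to $\bb_U$ on $U$, and to zero elsewhere is feasible in~\eqref{eq:node}. Therefore
\[
\mathrm{LB}(\cN,\cZ)\le\lambda_0|S|+\min_{0\le\tau\le1}\big\{(1-\tau)^2\|\br^S\|^2+2K\tau\|\br^S\|\big\}+o(k)=\Theta(S)+o(k).
\]
By~\eqref{eq:Theta}, this is smaller than $h^*$, which is impossible at a leaf.

Hence every leaf reached by a good $F$ has $|\cZ^c|\le2k^3$, and at most $\binom{2k^3}{f}$ sets $F$ reach it. We conclude that
\[
\mathcal T\ge\frac12\binom{q-k}{f}\Big/\binom{2k^3}{f}\ge\frac12\Big(\frac{q-k}{2k^3}\Big)^f=q^{(d-o(1))k}.
\]
Letting $d\uparrow d^*$ completes the proof.\qed

\end{document}
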